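\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pp}{\mathsf{P}}
\newcommand{\var}{\mathsf{var}_N}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbb{X}}
\title{Nearest Neighbor Estimation of Varentropy: Exact Consistency Conditions, Ergodic Data and Fractal Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for asymptotic unbiasedness, strong consistency and $L^p$-consistency of the nearest neighbor estimate of varentropy. For independent vectors with finite varentropy, $L^2$-consistency is equivalent to $\E\log^4(1+\|X\|)<\infty$. Consistency extends, uniformly in the number of neighbors and without any mixing assumption, to ergodic sequences with conditional densities. An averaged estimate, which uses only distances, is consistent when the dimension is unknown and on self-similar fractals.

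\medskip\noindent\textbf{Keywords}: varentropy, nearest neighbors, consistency, ergodic sequence, Ahlfors regular space.
\end{abstract}

\section{Introduction}

Suppose that a random vector $X\in\mathbb R^d$ has density $f$, and call $h(X)=-\log f(X)$ its information content. The mean of $h(X)$ is the Shannon entropy. Its variance
\[
V=\mathsf{Var}[h(X)]
\]
is the varentropy, with $V=\infty$ when $\E h(X)^2=\infty$. Multiplying the reference measure by a constant only shifts $h$, so $V$ is an affine invariant. Song (2001) proposed it as a measure of shape that remains available for heavy tails.

Leonenko, Sun and Taufer (2024) estimate $V$ through the sample variance of the logarithms of nearest neighbor (NN) distances, building on the entropy estimate of Kozachenko and Leonenko (1987). Their two theorems give asymptotic unbiasedness and $L^2$-consistency for independent identically distributed (i.i.d.) vectors. They assume that three functionals of the kind used by Bulinski and Dimitrov (2019) are finite.

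The closest result under minimal assumptions concerns entropy. Devroye and Gy\"orfi (2022) showed that, for i.i.d.\ data with finite entropy, the Kozachenko--Leonenko estimate is $L^1$-consistent exactly when $\E\log(1+\|X\|)<\infty$. They also proved strong consistency for bounded support. Ryu et al.\ (2022) and Berrett and Samworth (2023) treat general functionals of smooth densities. Penrose and Yukich (2013) work on manifolds, and Singh and P\'oczos (2016) on metric measure spaces. All these papers assume independence. For time series, Young and Dunson (2019) bound the bias of the entropy estimate under smoothness and a $\psi$-type mixing rate. Gao, Hou and Lin (2026) study NN radii at a fixed point under dependence.

We improve the theorems of Leonenko, Sun and Taufer in three ways. First, we replace independence by ergodicity and the existence of a conditional density given the past, a type of assumption used in density estimation by Gy\"orfi (1981). The convergence is almost sure and in $L^p$, uniformly over $k=o(N)$ neighbors. Second, for i.i.d.\ data we find the exact conditions for both modes of convergence. Third, we use the insensitivity of $V$ to the normalisation of volume to construct an estimate that needs neither the dimension nor the reference measure. It is consistent on fractal spaces where the original estimate fails. We assume no smoothness and do not study rates of convergence.

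Section 2 states the results, and Sections 3--5 prove the three theorems. The Appendix contains the proofs of auxiliary lemmas and the examples.

\section{Main Results}

Let $(\X,\rho)$ be a complete separable metric space with more than one point, and let $B(x,r)$ denote its closed balls. Densities, and hence $h$ and $V$, refer to a Borel measure $\lambda$. Throughout, $\lambda$ is Ahlfors regular: for some real $d>0$ and $A\ge1$,
\begin{equation}\label{reg}
A^{-1}r^d\le\lambda(B(x,r))\le Ar^d,\qquad x\in\X,\quad 0<r\le\operatorname{diam}\X .
\end{equation}
The upper bound then holds for all $r>0$. Put $\alpha_x(t)=\log[e^t\lambda(B(x,e^{-t/d}))]$ and consider two conditions.

\smallskip
\noindent(R1) For some constant $v>0$ and $\lambda$-a.e.\ $x$, $\alpha_x(t)\to\log v$ as $t\to\infty$.

\noindent(R2) For some constant $v>0$ and $\lambda$-a.e.\ $x$, $T^{-1}\int_0^T\alpha_x(t)\,dt\to\log v$ as $T\to\infty$.
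\smallskip

Condition (R1) says that $\lambda(B(x,r))\sim vr^d$. It holds in $\mathbb R^d$ with any norm and on compact Riemannian manifolds. The weaker condition (R2) also holds on strongly separated self-similar sets (Appendix A.5).

Let $(X_n)_{n\in\mathbb Z}$ be a sequence in $\X$. Write $X=X_0$ and $\F_n=\sigma(X_j:j\le n)$.

\smallskip
\noindent(D) The sequence is stationary and ergodic. For some $\ell\ge1$, the law of $X_n$ given $\F_{n-\ell}$ has a density $g_n(x)=g(x;X_{n-\ell},X_{n-\ell-1},\dots)$, and $X_n\ne X_{n-j}$ a.s.\ for $0<j<\ell$.
\smallskip

Under (D) the observations are a.s.\ distinct, and their law $\mu$ has a density $f$. Fix $o\in\X$ and set $\log_+=\max(\log,0)$, $L(x)=\log(1+\rho(x,o))$ and
\[
Y_n=L(X_n)+\log_+g_n(X_n)+\sum_{j=1}^{\ell-1}\log_+\frac1{\rho(X_n,X_{n-j})}.
\]
An i.i.d.\ sequence with density $f$ satisfies (D) with $\ell=1$ and $g_n=f$.

Let $\rho_{i,k}$ be the distance from $X_i$ to its $k$-th NN among $X_1,\dots,X_N$. Write $\var(a_i)=N^{-1}\sum_{i\le N}a_i^2-(N^{-1}\sum_{i\le N}a_i)^2$ and define
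\[
V_{N,k}=\var(d\log\rho_{i,k})-\psi'(k),\qquad \psi'(k)=\sum_{j\ge k}j^{-2}.
\]
In Euclidean space, $V_{N,1}$ is the estimate $V_N$ of Leonenko, Sun and Taufer. Below, $(k_N)$ is any sequence of positive integers with $k_N/N\to0$.

\begin{theorem}\label{t1}
Assume (R1) and (D).

(i) Almost surely $\liminf_N\min_{k\le k_N}V_{N,k}\ge V$, also when $V=\infty$.

(ii) If $p\ge1$ and $\E Y_1^{2p}<\infty$, then $V<\infty$ and
\begin{equation}\label{main}
\max_{k\le k_N}|V_{N,k}-V|\to0\qquad\text{a.s.\ and in }L^p .
\end{equation}
\end{theorem}

Thus $k\le k_N$ may be chosen from the data in any way. Examples in Appendix A.6 show that the conditional density cannot be dispensed with. They also show that the exponent $2p$ cannot be lowered, even for uniformly ergodic Markov chains with a uniform marginal law. For independent data there is an exact criterion.

\begin{theorem}\label{t2}
Assume (R1), and let the $X_n$ be i.i.d.\ with a density such that $V<\infty$. Fix $k\ge1$ and $p\ge1$, and put $\Delta_k=\max_{1\le j\le k}\rho(X_0,X_j)$.

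(i) If $\E L(X)^2<\infty$, then $V_{N,k}\to V$ a.s. Otherwise $\limsup_NV_{N,k}=\infty$ a.s.

(ii) If $\E|\log\Delta_k|^{2p}<\infty$, then $\E\max_{k\le j\le k\vee k_N}|V_{N,j}-V|^p\to0$. Otherwise $\E|V_{N,k}|^p=\infty$ for every $N\ge k+2$.

(iii) For $p\le k+1$, the condition in (ii) is equivalent to $\E L(X)^{2p}<\infty$. For every $p>k+1$, it fails for some density on $[0,1]$ with $V<\infty$.
\end{theorem}

To define the averaged estimate, put $\rho_{i,k}=\rho_{i,\lceil k\rceil}$ for real $k\ge1$. For $N\ge27$, let
\[
\widehat d_N=\frac{N\log N}{3\sum_{i\le N}\log(\rho_{i,N^{2/3}}/\rho_{i,N^{1/3}})},\qquad
\widehat V_N=\widehat d_N^{\,2}\,\var\Big(3\int_{1/3}^{2/3}\log\rho_{i,N^s}\,ds\Big),
\]
with $\widehat d_N=0$ if the denominator vanishes. Neither $d$ nor $\lambda$ enters these formulas. Estimating dimension from ratios of NN distances is a known device; see Levina and Bickel (2005). Averaging over logarithmic scales is suggested by the order-two densities of Bedford and Fisher (1992).

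\begin{theorem}\label{t3}
Assume (R2), (D) and $\E Y_1^{2p}<\infty$ for some $p\ge1$. Then $V<\infty$, and $\widehat d_N\to d$ and $\widehat V_N\to V$ a.s. If $\widehat d_N$ is replaced by $\min(\widehat d_N,d_0)$ for a constant $d_0\ge d$, then also $\widehat V_N\to V$ in $L^p$.
\end{theorem}

Under (R2) alone, $V_{N,1}$ can be inconsistent even for i.i.d.\ uniform data and known $d$ (Appendix A.6).

Theorem \ref{t2} with $k=1$ and $p=1,2$, together with $V_N\ge-\pi^2/6$, gives the exact form of the two earlier theorems.

\begin{corollary}\label{c1}
Let the $X_n$ be i.i.d.\ vectors in $\mathbb R^d$ with a density such that $V<\infty$. Then
\begin{align*}
\E V_N\to V\iff V_N\to V\text{ a.s.}&\iff\E\log^2(1+\|X\|)<\infty,\\
\E(V_N-V)^2\to0&\iff\E\log^4(1+\|X\|)<\infty .
\end{align*}
\end{corollary}

In the notation of Leonenko, Sun and Taufer, the hypothesis $K_{f,\alpha}<\infty$ implies $\E|\log\Delta_1|^\alpha<\infty$, and hence $\E L(X)^\alpha<\infty$. They assume it with $\alpha=2$ for unbiasedness and $\alpha=4$ for $L^2$-consistency. Their hypothesis $Q_f<\infty$ implies $\E f(X)^\varepsilon<\infty$ for some $\varepsilon>0$. Both of their theorems therefore follow from Theorem \ref{t1}(ii), without their third hypothesis $T_f<\infty$.

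Corollary \ref{c1} also shows that the logarithmic moments of orders $p>1$ and $p>2$ in their Corollaries 1 and 2 must be raised to orders $2$ and $4$. Indeed, for $q=2,4$, take the uniform density on $\bigcup_{j\ge1}[a_j,a_j+2^{-j}]$ with $a_j=\exp(2^{j/q})$. Then $\E|\log\Delta_1|^s<\infty$ exactly when $s<q$.

\begin{corollary}\label{c2}
Let $(U_n)$ be a real stationary ergodic sequence such that $U_n$ has a density $a_n$ given $U_{n-1},U_{n-2},\dots$. Suppose that $\E[\log(1+|U_1|)+\log_+a_1(U_1)]^{2p}<\infty$ for some $p\ge1$. Then \eqref{main} holds for $X_n=(U_{n-d+1},\dots,U_n)$. In particular, it holds with $V=d/2$ and every $p\ge1$ for each ergodic Gaussian sequence with positive one-step prediction error, however slowly its correlations decay.
\end{corollary}

\begin{proof}
Take $\ell=d$, so that $g_n(X_n)=\prod_{j=0}^{d-1}a_{n-j}(U_{n-j})$. For $j\ge1$,
\[
\Pp(|U_n-U_{n-j}|\le e^{-t})\le\Pp(a_n(U_n)>e^{t/2})+2e^{-t/2}.
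\]
This gives (D) and $\E Y_1^{2p}<\infty$. In the Gaussian case $a_n$ is bounded by a constant.
\end{proof}

\section{Proof of Theorem 1}

Replacing $\lambda$ by $\lambda/v$ changes neither $V$, nor the estimates, nor the moment conditions. We therefore take $v=1$ in all proofs. Put $S_N=\{X_1,\dots,X_N\}$ and
\[
z_{i,k}=\log(N\rho_{i,k}^d/k),\qquad\text{so that}\qquad V_{N,k}=\var(z_{i,k})-\psi'(k).
\]
We first find the limit of the empirical law of the $z_{i,k}$, and then prove uniform integrability of their squares.

By \eqref{reg}, $\lambda$ is doubling. The Lebesgue differentiation theorem for doubling measures (Heinonen 2001, Theorem 1.8) gives
\begin{equation}\label{leb}
\mu(B(x,r))/\lambda(B(x,r))\to f(x)\in(0,\infty)\quad\text{as }r\to0,\quad\text{for $\mu$-a.e.\ }x .
\end{equation}
Let $G_k=\log(\Gamma_k/k)$, where $\Gamma_k$ has the gamma law with shape $k$ and scale one and is independent of $X$. Then $\mathsf{Var}\,G_k=\psi'(k)$. Put $G_\infty=0$ and $\psi'(\infty)=0$. Call a sequence of pairs $(N,k)$ \emph{admissible} if
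\[
N\to\infty,\qquad k/N\to0,\qquad k\to k_*\in\{1,2,\dots,\infty\}.
\]

\subsection{Auxiliary results}

For a finite set $S$ and $x\in S$, let $\rho_k(x;S)$ be the distance from $x$ to its $k$-th NN in $S$, taken to be infinite if $\#S\le k$. Put $\nu_k(S,R)=\#\{x\in S:\rho_k(x;S)\le R\}$ and $\kappa=8^dA^2$. Part (b) of the next lemma is a covering argument familiar from kernel regression; see Devroye and Wagner (1980).

\begin{lemma}\label{geo}
Let $S,S',D\subset\X$ be finite, and let $R,s,\theta>0$.

(a) A subset of a ball of radius $R$ whose mutual distances exceed $s$ has at most $\max\{1,A^2(4R/s)^d\}$ points.

(b) At most $\kappa\#D/\theta$ points $x\in S$ satisfy $\#(D\cap B(x,R))\ge\theta\,\#(S\cap B(x,R))$.

(c) For integers $1\le k\le k'$, at most $\kappa\frac{k'+1}{k'-k+1}\#(S\setminus S')$ points $x\in S\cap S'$ satisfy $\rho_{k'}(x;S)\le R<\rho_k(x;S')$.
\end{lemma}

\begin{lemma}\label{iid}
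Let the $X_n$ be i.i.d.\ with a density. The following hold with probability one.

(a) For each $\delta>0$ and all large $N$, simultaneously for $i\le N$, $N^{1/4}<k<N$ and $R>0$,
\begin{align*}
N\mu(B(X_i,R))\ge e^{\delta}k&\ \Longrightarrow\ \rho_{i,k}\le R,\\
N\mu(B(X_i,R))<e^{-\delta}k&\ \Longrightarrow\ \rho_{i,k}>R .
\end{align*}

(b) Under (R1), along every admissible sequence the empirical law of $z_{1,k},\dots,z_{N,k}$ converges weakly to the law of $h(X)+G_{k_*}$.
\end{lemma}

The next lemma says that, within small cells, the dependent sample nearly coincides as an unordered set with an i.i.d.\ sample. Couplings of this kind were constructed for Markov chains, by another method, by de Bernardini, Gallesco and Popov (2018).

\begin{lemma}\label{cpl}
Assume (D). For each integer $b\ge\ell$ there is a finite Borel partition $\mathcal P_b$ of $\X$, whose cells have $\mu$-null boundaries, with the following property. On an extension of the probability space there is, for each $b$ and each $Q\in\mathcal P_b$ with $\mu(Q)>0$, an i.i.d.\ sequence $(Z_j^Q)_{j\ge1}$ with law $\mu(\cdot\,|Q)$. With
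\[
S_Q=S_N\cap Q,\quad S'_Q=\{Z^Q_j:j\le\#S_Q\},\quad
\varepsilon_b=\limsup_N\frac1N\sum_{Q\in\mathcal P_b}\#(S_Q\setminus S_Q'),
\]
we have $\inf_b\varepsilon_b=0$ a.s.
\end{lemma}

Lemmas \ref{geo}--\ref{cpl} are proved in Appendices A.1--A.3. Null cells contain no observations and are ignored. We shall not need independence between different cells. Note that $\#(S_Q\setminus S'_Q)=\#(S'_Q\setminus S_Q)$.

Since $\mu$-a.e.\ point is interior to its cell, the ergodic theorem gives the following a.s., for every $b$ and whenever $R=R_N\to0$:
\begin{equation}\label{cell}
\begin{gathered}
\#S_Q/N\to\mu(Q),\\
\#\{i\le N:B(X_i,R)\text{ is not contained in a cell of }\mathcal P_b\}=o(N).
\end{gathered}
\end{equation}
We work on the event of probability one on which \eqref{cell} holds, $\inf_b\varepsilon_b=0$, and Lemma \ref{iid} applies to each of the countably many sequences $(Z_j^Q)$.

\subsection{Convergence of the empirical law}

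\begin{lemma}\label{weak}
Under (R1) and (D), the conclusion of Lemma \ref{iid}(b) holds with probability one.
\end{lemma}

\begin{proof}
Take an admissible sequence and $y\in\mathbb R$, and set $R=(ke^y/N)^{1/d}$, so that $R\to0$. The empirical distribution function at $y$ is $\nu_k(S_N,R)/N$. By \eqref{cell},
\[
\nu_k(S_N,R)=\sum_{Q\in\mathcal P_b}\nu_k(S_Q,R)+o(N).
\]
Fix $\delta\in(0,1/2)$, with $\delta k_*<1$ if $k_*<\infty$, and put $j=\lfloor\delta k\rfloor$. For the pairs $(k,k+j)$ and $(k-j,k)$, the factor in Lemma \ref{geo}(c) is at most $2\kappa/\delta$. Hence
\[
\nu_{k+j}(S'_Q,R)-\frac{3\kappa}{\delta}\#(S_Q\setminus S'_Q)\le\nu_k(S_Q,R)\le\nu_{k-j}(S'_Q,R)+\frac{3\kappa}{\delta}\#(S_Q\setminus S'_Q).
\]
The sequences $(\#S_Q,k\pm j)$ are admissible with the same $k_*$. The information content of $\mu(\cdot\,|Q)$ is $h+\log\mu(Q)$, and eventually
\[
\Big|\log\frac{\#S_Q\,R^d}{k\pm j}-y-\log\mu(Q)\Big|<2\delta .
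\]
Apply Lemma \ref{iid}(b) in each cell and sum. All limit points of $\nu_k(S_N,R)/N$ lie between
\[
\Pp(h(X)+G_{k_*}<y-2\delta)-\frac{3\kappa\varepsilon_b}\delta\quad\text{and}\quad\Pp(h(X)+G_{k_*}\le y+2\delta)+\frac{3\kappa\varepsilon_b}\delta .
\]
Now use $\inf_b\varepsilon_b=0$, and then let $\delta\to0$.
\end{proof}

\subsection{Uniform integrability}

Neither (R1) nor (R2) is used in this subsection. The following lemma is proved in Appendix A.4.

\begin{lemma}\label{tail}
Assume (D). There are a constant $c\ge1$ and $\F_n$-measurable variables $\eta_{n,N}\ge0$, $1\le n\le N$, such that $\Pp(\eta_{n,N}>t\,|\,\F_{n-\ell})\le2Ae^{-t}$ for $t\ge0$, and a.s., for all $k\le N/2$ and $t\ge0$,
\begin{multline}\label{count}
\#\{i\le N:|z_{i,k}|>c(t+1)\}\\
\le c\big(\#\{n\le N:Y_n>t\}+\#\{n\le N:\eta_{n,N}>t\}+Ne^{-t}\big).
\end{multline}
\end{lemma}

For $M\ge0$, multiply \eqref{count} by $2(t-M)$ and integrate over $t>M$. This gives
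\begin{multline}\label{sq}
\max_{k\le N/2}\frac1N\sum_i\big(|z_{i,k}|-c(M+1)\big)_+^2\\
\le c^3\Big(\frac1N\sum_n(Y_n-M)_+^2+\frac1N\sum_n(\eta_{n,N}-M)_+^2+2e^{-M}\Big).
\end{multline}
The conditional mean of $(\eta_{n,N}-M)_+^2$ given $\F_{n-\ell}$ is at most $4Ae^{-M}$. After subtracting it, the terms in each residue class of $n$ modulo $\ell$ are martingale differences with uniformly bounded fourth moments. By Burkholder's inequality, their sum has fourth moment $O(N^2)$. The Borel--Cantelli lemma then yields
\[
\limsup_N\frac1N\sum_n(\eta_{n,N}-M)_+^2\le4Ae^{-M}\quad\text{a.s.}
\]
If $\E Y_1^2<\infty$, then \eqref{sq} and the ergodic theorem give
\begin{equation}\label{ui}
\lim_{M\to\infty}\limsup_N\max_{k\le N/2}\frac1N\sum_i(|z_{i,k}|-M)_+^2=0\quad\text{a.s.}
\end{equation}
Taking $M=0$ in \eqref{sq} and using Jensen's inequality, we also obtain
\begin{equation}\label{lp}
\Big(\max_{k\le N/2}\frac1N\sum_iz_{i,k}^2\Big)^p\le C\Big(1+\frac1N\sum_nY_n^{2p}+\frac1N\sum_n\eta_{n,N}^{2p}\Big).
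\end{equation}
The right side is uniformly integrable in $N$ when $\E Y_1^{2p}<\infty$.

\subsection{Conclusion}

Every sequence of pairs $(N,k)$ with $N\to\infty$ and $k\le k_N$ has an admissible subsequence. It therefore suffices to prove the a.s.\ assertions along admissible sequences.

The variance of a law $\pi$ equals $\frac12\iint(a-a')^2\pi(da)\pi(da')$, so it is lower semicontinuous under weak convergence. The variance of $h(X)+G_{k_*}$ is $V+\psi'(k_*)$. Thus Lemma \ref{weak} proves (i).

Under the hypothesis of (ii), Lemma \ref{weak} and \eqref{ui} show that the limit law has a finite second moment and that the first two empirical moments converge to those of the limit. Hence $V<\infty$ and $V_{N,k}\to V$. This proves the a.s.\ part of \eqref{main}, and \eqref{lp} gives convergence in $L^p$. \qed

\section{Proof of Theorem 2}

Here the variables $Y_n=L(X_n)+\log_+f(X_n)$ are i.i.d., and $\E\log_+^2f(X)<\infty$.

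\subsection{The moment condition}

By the triangle inequality and Fubini's theorem, $\E\log_+^{2p}\Delta_k<\infty$ if and only if $\E L(X)^{2p}<\infty$.

For small distances, put $u(t)=\Pp(f(X)>e^{dt/2})$. Then $\int_0^\infty tu(t)\,dt<\infty$ and $\sup_{t>0}t^2u(t)<\infty$. If $\Delta_k\le e^{-t}$, each of $X_0,\dots,X_k$ lies within $e^{-t}$ of a specified other one. The probability that this happens to $X_j$ while $f(X_j)\le e^{dt/2}$ is at most $Ae^{-dt/2}$. Therefore
\[
\Pp(\Delta_k\le e^{-t})\le u(t)^{k+1}+(k+1)Ae^{-dt/2}.
\]
Since $t^{2k+1}u(t)^{k+1}=(t^2u(t))^k\,tu(t)$ is integrable,
\begin{equation}\label{auto}
\E\log_+^{2(k+1)}(1/\Delta_k)<\infty .
\end{equation}
This proves the equivalence in (iii).

For the second assertion of (iii), let $X=e^{-T}$, where $T$ has density proportional to $t^{-3}\log^{-2}t$ on $[2,\infty)$. Then $|h(X)|\le CT$ and $\E T^2<\infty$, so $V<\infty$. However, for $t\ge2$,
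\[
\Pp(\Delta_k\le e^{-t})\ge\Pp(T>t)^{k+1}\ge C^{-1}(t\log t)^{-2(k+1)}.
\]
Thus $\E|\log\Delta_k|^{2p}=\infty$ for $p>k+1$.

\subsection{Sufficiency}

The first assertion of (i) follows from Theorem \ref{t1}. Under the condition in (ii) we have $\E Y_1^2<\infty$, so a.s.\ convergence holds. It remains to prove uniform integrability of the $p$-th powers of $\max_{k\le j\le N/2}N^{-1}\sum_iz_{i,j}^2$. Since $\E Y_1^{2p}$ may be infinite, we treat the largest terms separately.

Let $T_N=\max\{|z_{i,j}|:i\le N,\ k\le j\le N/2\}$. Then
\[
T_N\le C\Big(\log N+\max_iL(X_i)+\max_i\log_+(1/\rho_{i,k})\Big).
\]
The maximum of $m$ possibly dependent copies of an integrable $\xi\ge0$ has mean at most $\sqrt m+m\E[\xi;\xi>\sqrt m]=o(m)$. Hence $\E\max_iL(X_i)^{2p}=o(N)$.

The last maximum in the bound for $T_N$ is a maximum of at most $N^{k+1}$ copies of $\log_+(1/\Delta_k)$. With $q=\max(p,k+1)$, this variable has a finite moment of order $2q$, by the hypothesis and \eqref{auto}. The $2q$-th moment of the maximum is therefore $o(N^{k+1})$, and so $o(N^q)$. It follows that $T_N^2/N\to0$ in $L^p$.

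Fix an integer $r>p$. Let $\Sigma_N$ be the sum of $Y_1^2,\dots,Y_N^2$ with the $r$ largest terms removed, so that
\[
\Sigma_N=\int_0^\infty2t\big(\#\{n\le N:Y_n>t\}-r\big)_+dt .
\]
Summing over one index at a time shows that
\[
\Sigma_N^{r+1}\le\sum_{n_0,\dots,n_r\ \mathrm{distinct}}Y_{n_0}^2\cdots Y_{n_r}^2 .
\]
By independence, $\E(\Sigma_N/N)^{r+1}\le(\E Y_1^2)^{r+1}$.

For the indices $j$ under consideration, the left side of \eqref{count} vanishes when $t\ge T_N$. Multiply \eqref{count} by $2t$ and integrate over $[0,T_N]$ to get
\[
\max_{k\le j\le N/2}\frac1N\sum_iz_{i,j}^2\le C\Big(1+\frac{rT_N^2}N+\frac{\Sigma_N}N+\frac1N\sum_n\eta_{n,N}^2\Big).
\]
The second term tends to zero in $L^p$, and the last two are bounded in $L^{r+1}$. This gives the required uniform integrability.

\subsection{Necessity}

For any $i,j\le N$,
\begin{equation}\label{two}
V_{N,k}+\psi'(k)\ge\frac{d^2}{2N}\log^2\frac{\rho_{i,k}}{\rho_{j,k}} .
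\end{equation}
Also $\rho_{1,k}\le\Delta:=\max_{2\le j\le k+1}\rho(X_1,X_j)$. The variable $\Delta$ has the law of $\Delta_k$ and does not depend on $N$.

On the event that $(V_{N,k})_N$ is bounded, \eqref{two} gives $\rho_{N,k}\le e^{C\sqrt N}$ for a random $C$ and all $N>k$. Thus $X_N$ lies within $e^{C\sqrt N}$ of one of $X_1,\dots,X_{N-1}$. By induction $\rho(X_N,o)=O(Ne^{C\sqrt N})$, so $L(X_N)^2=O(N)$. If $\E L(X)^2=\infty$, the second Borel--Cantelli lemma shows that this has probability zero. This completes (i).

Now suppose that $\E|V_{N,k}|^p<\infty$ for some $N\ge k+2$. As in Devroye and Gy\"orfi (2022), we first let one observation be an outlier. By Fubini's theorem we can fix distinct values of $X_1,\dots,X_{N-1}$ for which the conditional $p$-th moment is finite. Then $\rho_{1,k}\le C$ and $\rho_{N,k}\ge\rho(X_N,o)-C$, so \eqref{two} gives $\E L(X)^{2p}<\infty$.

Next choose $s>0$ with $\sup_x\mu(B(x,s))\le1/(2N)$, which is possible by \eqref{reg} and absolute continuity. Given $X_1,\dots,X_{N-1}$, which determine $\Delta$, we have $\rho_{N,k}>s$ with probability at least $1/2$. Hence \eqref{two} gives $\E\log_+^{2p}(s/\Delta)<\infty$. The two bounds together show that $\E|\log\Delta_k|^{2p}<\infty$. \qed

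\section{Proof of Theorem 3}

Define $z_{i,k}=\log(N\rho_{i,k}^d/k)$ for real $k\ge1$ as well. It differs from $z_{i,\lceil k\rceil}$ by at most $\log2$, so \eqref{ui} and \eqref{lp} remain valid for real $k\in[N^{1/3},N^{2/3}]$. Put $\bar z_i=3\int_{1/3}^{2/3}z_{i,N^s}\,ds$. By \eqref{ui}, a.s.
\[
\frac dN\sum_i\log\frac{\rho_{i,N^{2/3}}}{\rho_{i,N^{1/3}}}=\frac13\log N+O(1),
\]
so $\widehat d_N\to d$. Moreover $\widehat V_N=(\widehat d_N/d)^2\var(\bar z_i)$. We shall prove that
\begin{equation}\label{pt}
\frac1N\sum_i\min\{1,|\bar z_i-h(X_i)|\}\to0\quad\text{a.s.}
\end{equation}
By the ergodic theorem, the empirical law of the $\bar z_i$ then converges weakly to the law of $h(X)$. Jensen's inequality transfers \eqref{ui} and \eqref{lp} to the $\bar z_i$, and the theorem follows as in Section 3.4.

\subsection{Averages of quantile radii}

Put $r_x(u)=\min\{r:\mu(B(x,r))\ge u\}$ and
\[
\beta_x(w)=w+d\log r_x(e^{-w}),\qquad\phi_x(t)=-\log\mu(B(x,e^{-t/d})).
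\]
By \eqref{leb}, for $\mu$-a.e.\ $x$ we have $\phi_x(t)-t=h(x)-\alpha_x(t)+o(1)$ as $t\to\infty$. This function is bounded on $[1,\infty)$ by \eqref{reg}. Also
\[
\phi_x(t)\le w\iff t\le w-\beta_x(w),
\]
so $\beta_x$ is bounded on $[1,\infty)$ too. Compute the area of $\{(t,w)\in[1,T]^2:\phi_x(t)\le w\}$ in both orders of integration. This gives $\int_1^T\beta_x(w)\,dw=\int_1^T(\phi_x(t)-t)\,dt+O(1)$. By (R2) with $v=1$,
\begin{equation}\label{ces}
\frac1T\int_1^T\beta_x(w)\,dw\to h(x)\quad\text{for $\mu$-a.e.\ }x .
\end{equation}

\subsection{Comparison with the NN distances}

Fix $\delta\in(0,1/2)$ and $M>0$. For $k\in[N^{1/3},N^{2/3}]$ and $|y|\le M$, put $R=(ke^y/N)^{1/d}$. Call $i$ \emph{exceptional} if one of the following holds:
\begin{align*}
N\mu(B(X_i,R))\ge e^{3\delta}k\quad&\text{and}\quad\rho_{i,k}>R,\\
N\mu(B(X_i,R))<e^{-3\delta}k\quad&\text{and}\quad\rho_{i,k}\le R .
\end{align*}
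Let $k'=\lceil k\rceil$ and $j=\lfloor\delta k'\rfloor$. Suppose that $i$ is exceptional, $X_i\in S_Q\cap S'_Q$ and $B(X_i,R)\subset Q$. We have $\#S_Q\sim N\mu(Q)$ and $e^{-2\delta}<1-\delta<1+\delta<e^{2\delta}$. For large $N$, Lemma \ref{iid}(a) applied to $(Z_j^Q)$ therefore gives, in the two cases respectively,
\[
\rho_{k'+j}(X_i;S'_Q)\le R<\rho_{k'}(X_i;S_Q),\qquad\rho_{k'}(X_i;S_Q)\le R<\rho_{k'-j}(X_i;S'_Q).
\]
By Lemma \ref{geo}(c) and \eqref{cell}, there are at most $(1+4\kappa/\delta)\varepsilon_bN+o(N)$ exceptional indices, uniformly in $k$ and $y$. Since $\inf_b\varepsilon_b=0$, their number is $o(N)$ uniformly.

With $w=\log(N/k)$, the two exceptional cases read
\[
\beta_{X_i}(w-3\delta)+3\delta\le y<z_{i,k},\qquad z_{i,k}\le y<\beta_{X_i}(w+3\delta)-3\delta .
\]
By Egorov's theorem there are a set $\mathcal A$ with $\mu(\mathcal A)>1-\delta$ and a constant $M_0$ such that, on $\mathcal A$, \eqref{ces} holds uniformly and $\sup_{w\ge1}|\beta_x(w)|\le M_0$. Take $M\ge M_0+2$, and let $z^M_{i,k}$ be $z_{i,k}$ clipped to $[-M,M]$. Integrating the number of exceptional indices over $y\in[-M,M]$ gives, uniformly in $k$,
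\[
\sum_{i:X_i\in\mathcal A}\Big[\big(z^M_{i,k}-\beta_{X_i}(w-3\delta)-3\delta\big)_++\big(\beta_{X_i}(w+3\delta)-3\delta-z^M_{i,k}\big)_+\Big]=o(N).
\]
Average this over $w\in[\frac13\log N,\frac23\log N]$. The averages of $\beta_x(w\pm3\delta)$ tend to $h(x)$ uniformly on $\mathcal A$. The proportion of observations outside $\mathcal A$ tends to a limit below $\delta$. Hence the upper limit of the left side of \eqref{pt} is at most
\[
4\delta+\limsup_N\sup_{N^{1/3}\le k\le N^{2/3}}\frac1N\sum_i(|z_{i,k}|-M)_+ .
\]
Let $M\to\infty$, using \eqref{ui}, and then let $\delta\to0$ along a sequence. This proves \eqref{pt}. \qed

\section*{Appendix}

\subsection*{A.1 Proof of Lemma \ref{geo}}

(a) If the set has two or more points, then $s<2R$ and $s<\operatorname{diam}\X$. The balls of radius $s/2$ about its points are disjoint and lie in a ball of radius $2R$. Compare their measures by \eqref{reg}.

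(b) By (a) with $s=R/2$, every ball $B(y,R)$ is covered by at most $\kappa$ sets $U$ of diameter at most $R$. If $x\in S\cap U$, then $S\cap U\subset B(x,R)$. Therefore
\[
\sum_{x\in S}\frac{\#(D\cap B(x,R))}{\#(S\cap B(x,R))}=\sum_{y\in D}\ \sum_{x\in S\cap B(y,R)}\frac1{\#(S\cap B(x,R))}\le\kappa\#D .
\]

(c) For such an $x$, the ball $B(x,R)$ contains at least $k'+1$ points of $S$ and at most $k$ points of $S'$. Apply (b) with $D=S\setminus S'$ and $\theta=1-k/(k'+1)$. \qed

\subsection*{A.2 Proof of Lemma \ref{iid}}

(a) Condition on $X_i=x$, and use the radii $r_x(u)$ of Section 5.1. The closed ball of radius $r_x(e^\delta k/N)$ has mass at least $e^\delta k/N$; if no such radius exists, the first implication is vacuous. The open ball of radius $r_x(e^{-\delta}k/N)$ has mass at most $e^{-\delta}k/N$. For large $N$, Chernoff's bound shows that the first ball contains at least $k$ other observations and the second fewer than $k$, except with probability $2e^{-c_\delta k}$, where $c_\delta>0$. These two events give the implications for all $R$. Sum over $i$ and $k>N^{1/4}$, and apply the Borel--Cantelli lemma for each rational $\delta$.

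(b) Take a countable dense set of $y$ with $\Pp(h(X)=y)=0$, and put $R=(ke^y/N)^{1/d}$. We show that $\nu_k(S_N,R)/N\to\Pp(h(X)+G_{k_*}\le y)$. By splitting the admissible sequence, we may treat two ranges of $k$ separately.

Suppose that $k\le N^{1/4}$. By Lemma \ref{geo}(c), replacing one observation changes $\nu_k(S_N,R)$ by at most $1+\kappa(k+1)$ a.s. The Azuma--Hoeffding inequality bounds the probability of a deviation $\varepsilon N$ from the mean by $2\exp(-c'\varepsilon^2\sqrt N)$, with $c'>0$. Hence
\[
\max_{k\le N^{1/4}}\frac1N\big|\nu_k(S_N,R)-\E\nu_k(S_N,R)\big|\to0\quad\text{a.s.}
\]
Furthermore,
\[
\frac1N\E\nu_k(S_N,R)=\int\Pp\big(\mathrm{Bin}(N-1,\mu(B(x,R)))\ge k\big)\,\mu(dx).
\]
By \eqref{leb} and (R1), the binomial mean is $(1+o(1))ke^yf(x)$ for $\mu$-a.e.\ $x$. The integrand tends a.e.\ to $\Pp(h(x)+G_{k_*}\le y)$. This follows from the Poisson limit theorem if $k_*<\infty$, and from Chebyshev's inequality if $k_*=\infty$. Dominated convergence completes this case.

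Suppose that $k>N^{1/4}$. Let $m_r(x)$ and $M_r(x)$ be the infimum and supremum of $\mu(B(x,s))/s^d$ over $0<s<r$. For fixed $r,\delta>0$, part (a) gives eventually
\[
\#\{i:e^ym_r(X_i)\ge e^\delta\}\le\nu_k(S_N,R)\le\#\{i:e^yM_r(X_i)\ge e^{-\delta}\}.
\]
Apply the strong law for rational $r$ and $\delta$, and let both tend to zero. Since $m_r,M_r\to f$ $\mu$-a.e., the limit is $\Pp(h(X)\le y)$. None of the exceptional null sets depends on the admissible sequence. \qed

\subsection*{A.3 Proof of Lemma \ref{cpl}}

Fix $b\ge\ell$ and put $J_m=\{mb+\ell,\dots,(m+1)b\}$ for $m\ge0$. If $n\in J_m$, then $\F_{mb}\subset\F_{n-\ell}$, so the law of $X_n$ given $\F_{mb}$ has a density with respect to $\lambda$. It a.s.\ gives no mass to $\{f=0\}$, so it also has a density with respect to $\mu$. Let $\theta_m$ be the sum of these $\mu$-densities over $n\in J_m$.

\emph{Step 1: the partition.} For a finite partition and a cell $Q$, let $W_m^Q$ be the first $X_n$, $n\in J_m$, that lies in $Q$. If there is none, let $W_m^Q=\partial$, an extra symbol. Let $w_m$ be the function that equals, on each $Q$, the $\mu$-density of $\Pp(W_m^Q\in\cdot\,|\F_{mb})$. Write $\|\cdot\|$ for the norm of $L^1(\mu)$, and use a bar for $\mu$-averages over cells.

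We have $0\le w_m\le\theta_m$, and $\E\|\theta_m-w_m\|$ is the expected number of $n\in J_m$ for which $X_n$ is not the first in its cell. Moreover,
\begin{equation}\label{err}
\E\|w_m-\bar w_m\|\le2\E\|\theta_m-w_m\|+\E\|\theta_m-\bar\theta_m\| .
\end{equation}
By stationarity these expectations do not depend on $m$.

Take a countable base of open balls with $\mu$-null boundaries, and consider the partition generated by its first $r$ members. As $r\to\infty$, the first term on the right of \eqref{err} tends to zero because the observations are distinct. The second tends to zero by martingale convergence in $L^1(\mu)$ and dominated convergence. Choose $\mathcal P_b$ so that the right side is at most one.

\emph{Step 2: the independent sequences.} We modify each $W_m^Q$ by a maximal coupling, using i.i.d.\ auxiliary variables independent of the process. The value $\partial$ is left unchanged. A value $x\in Q$ is kept with probability $\min\{1,\bar w_m(x)/w_m(x)\}$. Otherwise it is replaced by a draw from the $\mu$-density proportional to $(\bar w_m-w_m)_+\mathbf 1_Q$. Call the result $\widetilde W_m^Q$.

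Let $\mathcal G_m$ be generated by $\F_{mb}$ and the auxiliary variables of the blocks before $m$. Then $\widetilde W_m^Q$ is $\mathcal G_{m+1}$-measurable. Given $\mathcal G_m$, its $\mu$-density on $Q$ is $\min(w_m,\bar w_m)+(\bar w_m-w_m)_+=\bar w_m$, which is constant there. Thus, for Borel $B\subset Q$,
\begin{equation}\label{skip}
\Pp(\widetilde W_m^Q\in B\,|\,\mathcal G_m)=\Pp(\widetilde W_m^Q\ne\partial\,|\,\mathcal G_m)\,\mu(B|Q).
\end{equation}

Let $Z_1^Q,Z_2^Q,\dots$ be the successive values $\widetilde W_m^Q\ne\partial$. If there are only finitely many, continue with fresh independent draws from $\mu(\cdot\,|Q)$. Let $\tau_j$ be the block that supplies $Z_j^Q$, with $\tau_j=\infty$ for a fresh draw.

Take $F\in\sigma(Z_1^Q,\dots,Z_{j-1}^Q)$. The intersection of $F$ with the event that exactly $j-1$ values were supplied before block $m$ belongs to $\mathcal G_m$. Hence \eqref{skip} gives
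\[
\Pp(F,\ \tau_j=m,\ Z_j^Q\in B)=\Pp(F,\ \tau_j=m)\,\mu(B|Q).
\]
The same identity holds for $m=\infty$. Summing over $m$ shows that $(Z_j^Q)$ is i.i.d.\ with law $\mu(\cdot\,|Q)$.

\emph{Step 3: the discrepancy.} Let $e_m$ count the $n\in(mb,(m+1)b]$ for which $X_n$ is not a kept value $W_m^Q$. Such an index lies outside $J_m$, or $X_n$ is not the first in its cell, or $X_n$ was replaced. By the choice of $\mathcal P_b$, $\E e_m\le\ell+1$. The sequence $(e_m)$ is stationary, since the same rule is used in every block.

Each block $m<\lfloor N/b\rfloor$ that supplies a value for $Q$ contains a point of $S_Q$. The values kept in these blocks therefore belong to $S'_Q$, and
\[
\sum_Q\#(S_Q\setminus S'_Q)\le b+\sum_{m<\lfloor N/b\rfloor}e_m .
\]
Birkhoff's theorem for stationary sequences gives $\E\varepsilon_b\le(\ell+1)/b$. Carrying out the construction for all $b$ on one extension yields $\inf_b\varepsilon_b=0$ a.s. \qed

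\subsection*{A.4 Proof of Lemma \ref{tail}}

\emph{Step 1: large distances.} Let $I=\{i\le N:L(X_i)\le t\}$. We claim that
\begin{equation}\label{up}
\#\{i:z_{i,k}>(d+1)t\}\le2(N-\#I)+6^dA^2Ne^{-t}.
\end{equation}
This is clear if $\#I\le N/2$. Otherwise $\#I\ge k+1$, so $\rho_{i,k}\le2e^t$ for $i\in I$. The balls $B(X_i,\rho_{i,k}/3)$, $i\in I$, then lie in $B(o,2e^t)$.

No point belongs to $k+1$ of these balls. If one did, the center $X_i$ of the largest would have $k$ other observations within distance $2\rho_{i,k}/3$. Comparing measures by \eqref{reg} gives $\sum_{i\in I}e^{z_{i,k}}\le6^dA^2Ne^{dt}$, and \eqref{up} follows from Markov's inequality. Note that $N-\#I\le\#\{n\le N:Y_n>t\}$.

\emph{Step 2: the variables $\eta_{n,N}$.} Let $\sigma_n(x)=\min_{1\le i\le n-\ell}\rho(x,X_i)$, with $\min\emptyset=\infty$, and set
\[
\eta_{n,N}=\log_+\frac1{N\sigma_n(X_n)^d\max\{1,g_n(X_n)\}^2}.
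\]
The function $u(x)=e^tN\sigma_n(x)^d$ is $\F_{n-\ell}$-measurable, and \eqref{reg} gives $\lambda\{u<a\}\le Aae^{-t}$ for $a>0$. If $\eta_{n,N}>t$, then $u(X_n)<1$ and $g_n(X_n)<u(X_n)^{-1/2}$. Hence
\[
\Pp(\eta_{n,N}>t\,|\,\F_{n-\ell})\le\int_{\{u<1\}}u^{-1/2}\,d\lambda\le Ae^{-t}\int_0^\infty\min(1,a^{-2})\,da=2Ae^{-t}.
\]

\emph{Step 3: small distances.} Put $C_1=2\cdot4^dA^2$ and $y=(d+3)t+\log C_1+1$. Define $R$ and $s$ by $NR^d=ke^{-y}$ and $Ns^d=C_1e^{-y}$. Let $D$ consist of the $X_n\in S_N$ that lie within distance $s$ of one of $X_1,\dots,X_{n-1}$.

The mutual distances in $S_N\setminus D$ exceed $s$. By Lemma \ref{geo}(a), a ball of radius $R$ contains at most $\max(1,k/2)\le(k+1)/2$ points of this set. If $z_{i,k}\le-y$, then $B(X_i,R)$ contains at least $k+1$ observations, so at least half of them lie in $D$. Lemma \ref{geo}(b) gives
\[
\#\{i:z_{i,k}\le-y\}\le2\kappa\#D .
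\]
If $X_n\in D$, then $\sigma_n(X_n)\le s$, or $\rho(X_n,X_{n-j})\le s$ for some $0<j<\ell$. In both cases
\[
y-\log C_1\le\eta_{n,N}+(d+2)Y_n,
\]
so $\eta_{n,N}>t$ or $Y_n>t$. Together with \eqref{up}, this proves \eqref{count} for large enough $c$. \qed

\subsection*{A.5 Self-similar sets}

The argument follows Bedford and Fisher (1992). Let $\X$ be a compact Euclidean set that is the disjoint union of $m\ge2$ similar copies of itself, with ratios $c_j$ satisfying $\sum_jc_j^d=1$. Let $\lambda$ be the self-similar probability measure with weights $c_j^d$. The map $\Theta$ that expands each copy onto $\X$ is a Bernoulli shift under $\lambda$.

Put $\tau(x)=-d\log c_j$ on the $j$-th copy. Choose $t_0$ so that $e^{-t_0/d}$ is smaller than all gaps between the copies. Self-similarity gives
\[
\alpha_x(t)=\alpha_{\Theta x}(t-\tau(x)),\qquad t\ge t_0 .
\]
Iterating this identity reduces $t$ to a bounded range, which proves \eqref{reg}. With $F(x)=\int_{t_0}^{t_0+\tau(x)}\alpha_x(t)\,dt$ and $\tau_n=\sum_{i=0}^{n-1}\tau\circ\Theta^i$, it also gives
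\[
\int_{t_0}^{t_0+\tau_n(x)}\alpha_x(t)\,dt=\sum_{i=0}^{n-1}F(\Theta^ix).
\]
The ergodic theorem now yields (R2), with $\log v=\int F\,d\lambda\big/\int\tau\,d\lambda$.

\subsection*{A.6 Sharpness of the assumptions}

In each example the marginal law is uniform, so $V=0$.

\emph{Ergodicity alone is insufficient.} On the circle $\mathbb R/\mathbb Z$, let $X_n=X_0+na$, with $a$ irrational and $X_0$ uniform. If $N$ is a denominator of a convergent of $a$, the three-gap theorem shows that all spacings agree within a factor of two. Along these $N$, $V_{N,1}\le\log^22-\pi^2/6<-1$.

\emph{The exponent in Theorem \ref{t1} is sharp.} Consider the stationary walk $X_n=X_{n-1}+\xi_n$ on the circle. With probability $1/2$ the step $\xi_n$ is uniform on $(0,1)$. Otherwise it equals $e^{-T}$, where $\Pp(T>t)=t^{-2p}$ for $t\ge1$. The chain is uniformly ergodic. The step density at $x\in(0,1)$ is at most $C/x$, so $\E Y_1^q<\infty$ for all $q<2p$.

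For $N\ge3$ we have $\rho_{1,1}\le\xi_2$. Given $X_1,\dots,X_{N-1}$, the event $\rho_{N,1}\ge1/(4N)$ has probability at least $1/4$. By \eqref{two}, $\E|V_{N,1}|^p=\infty$.

If $p=1$, then also $\limsup_N(\log\xi_N)^2/N=\infty$ a.s. We have $\rho_{N,1}\le\xi_N$, while Lemma \ref{weak} gives $\max_i\rho_{i,1}\ge1/N$ for large $N$. Hence \eqref{two} gives $\limsup_NV_{N,1}=\infty$ a.s.

\emph{The original estimate can fail under (R2).} Let $\X=\{1,\dots,16\}^{\mathbb N}$, with the uniform product measure $\lambda$. Put $\rho(x,y)=16^{-n}$, where $n$ is the length of the common prefix of $x$ and $y$. Then \eqref{reg} holds with $d=1$. The function $\alpha_x$ is periodic on $[0,\infty)$ and does not depend on $x$, so (R2) holds.

Take i.i.d.\ observations with law $\lambda$, and let $N=16^j$. The proportion of observations that share their first $j$ symbols with no other observation tends a.s.\ to $e^{-1}$, as for $N$ balls in $N$ boxes. These observations have $\rho_{i,1}\ge16/N$, and the others have $\rho_{i,1}\le1/N$. Along these $N$, therefore,
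\[
\liminf V_{N,1}\ge e^{-1}(1-e^{-1})\log^216-\pi^2/6>0.1\quad\text{a.s.},
\]
whereas $\widehat V_N\to0$ a.s.\ by Theorem \ref{t3}.

\begin{thebibliography}{99}
\bibitem{BF} Bedford, T. and Fisher, A. M. (1992). Analogues of the Lebesgue density theorem for fractal sets of reals and integers. Proc. London Math. Soc., 64, 95--124.
\bibitem{BS} Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. Ann. Statist., 51, 668--690.
\bibitem{BD} Bulinski, A. and Dimitrov, D. (2019). Statistical estimation of the Shannon entropy. Acta Math. Sin. (Engl. Ser.), 35, 17--46.
\bibitem{BGP} de Bernardini, D. F., Gallesco, C. and Popov, S. (2018). On uniform closeness of local times of Markov chains and i.i.d.\ sequences. Stochastic Process. Appl., 128. arXiv:1610.02532.
\bibitem{DG} Devroye, L. and Gy\"orfi, L. (2022). On the consistency of the Kozachenko--Leonenko entropy estimate. IEEE Trans. Inform. Theory, 68, 1178--1185.
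\bibitem{DW} Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. Ann. Statist., 8, 231--239.
\bibitem{GHL} Gao, Y., Hou, Y. and Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.
\bibitem{G} Gy\"orfi, L. (1981). Strongly consistent density estimate from ergodic sample. J. Multivariate Anal., 11, 81--84.
\bibitem{H} Heinonen, J. (2001). Lectures on Analysis on Metric Spaces. Springer.
\bibitem{KL} Kozachenko, L. F. and Leonenko, N. N. (1987). Sample estimate of the entropy of a random vector. Probl. Inf. Transm., 23, 95--101.
\bibitem{LST} Leonenko, N., Sun, Y. and Taufer, E. (2024). Varentropy estimation via nearest neighbor graphs. arXiv:2402.09374.
\bibitem{LB} Levina, E. and Bickel, P. J. (2005). Maximum likelihood estimation of intrinsic dimension. Adv. Neural Inf. Process. Syst., 17.
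\bibitem{PY} Penrose, M. D. and Yukich, J. E. (2013). Limit theory for point processes in manifolds. Ann. Appl. Probab., 23, 2161--2211.
\bibitem{R} Ryu, J. J., Ganguly, S., Kim, Y.-H., Noh, Y.-K. and Lee, D. D. (2022). Nearest neighbor density functional estimation from inverse Laplace transform. IEEE Trans. Inform. Theory, 68. arXiv:1805.08342.
\bibitem{SP} Singh, S. and P\'oczos, B. (2016). Finite-sample analysis of fixed-$k$ nearest neighbor density functional estimators. Adv. Neural Inf. Process. Syst., 29, 1217--1225.
\bibitem{S} Song, K.-S. (2001). R\'enyi information, loglikelihood and an intrinsic distribution measure. J. Statist. Plann. Inference, 93, 51--69.
\bibitem{YD} Young, A. L. and Dunson, D. B. (2019). Consistent entropy estimation for stationary time series. arXiv:1904.05850.
\end{thebibliography}
\end{document}
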